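# A Short Proof of the Krasovskii Quadratic Barrier Theorem for Stochastic Polynomial Time-Delayed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns discrete-time stochastic polynomial systems with a *constant delay*, additive Gaussian noise and polyhedral *input constraints*. Akbarzadeh, Ashoori, Nejati and Lavaei gave sufficient conditions, centered on a state-dependent block matrix inequality, for a quadratic Krasovskii functional to be a control barrier certificate for such a system. We prove their theorem, with the same hypotheses and conclusion, by evaluating that inequality at a *single vector*. The proof needs no Schur complement, matrix inverse or expansion of the closed-loop quadratic form, and it quotes no auxiliary result. The same evaluation gives their condition for unconstrained inputs. We also show that their slack matrix and tuning parameter can be fixed in advance when the barrier levels are free. For completeness, we derive the resulting finite-horizon bound on the probability of reaching the unsafe set before leaving the state set.

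## 1 Introduction

When a plant or its controller acts on old information, the present state no longer determines the law of the next one. A safety argument must then keep track of a segment of the past. It must also allow for noise and respect the limits of the actuators.

For stochastic systems *without* delays, safety probabilities can be computed by dynamic programming (Abate et al. 2008), usually on a grid. Barrier certificates (Prajna & Jadbabaie 2004) avoid the grid. In the stochastic setting, one looks for a nonnegative function that is small on the initial set, large on the unsafe set, and slowly increasing in expectation. A supermartingale argument then bounds the probability of failure (Kushner 1967, Santoyo et al. 2021, Xue 2024).

**Related literature on time-delayed systems.** For deterministic continuous-time models, Prajna & Jadbabaie (2005) verify safety through functionals of the state history, and Orosz & Ames (2019) develop safety functionals. The closest work is that of Akbarzadeh et al. (2026a), hereafter [AANL], which introduces Krasovskii quadratic control barrier certificates (K-QCBC) for discrete-time *stochastic* systems. Its main result, Theorem 3.6, gives conditions for designing a certificate together with a controller that obeys input constraints. Related studies treat unknown delayed dynamics with bounded disturbances (Akbarzadeh et al. 2026b) and networked systems with packet losses (Akbarzadeh et al. 2026c), under different matrix conditions. We know of no proof of [AANL, Theorem 3.6] other than the original.

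**Key contributions.** We give a shorter, self-contained proof of that theorem. The original proof expands the expected increment of the certificate into a block quadratic form. It then passes by a Schur complement to a larger matrix containing an inverse, and compares that matrix with the one in the hypothesis. We instead keep the noise-free successor $y$ as one vector and evaluate the hypothesis at $[x;x_h;-y/\alpha]$. All three stages are replaced by the single line (3.7).

The tools are classical. Treating the successor as a separate coordinate of a quadratic form is familiar from de Oliveira & Skelton (2001). Our vector comes from the completion of squares that also underlies the Schur complement (Boyd & Vandenberghe 2004, Appendix A.5.5). The certificate, the design conditions, the cancellation of the delayed terms and the noise constant are those of [AANL]. Our contribution is the direct route from their hypotheses to their conclusion, and the normalization in Corollary 3.5.

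**Organization.** Section 2 fixes the model and the safety property. Section 3 contains the proofs, with the main theorem in Subsection 3.1. Section 4 gives an example that can be checked by hand, and Section 5 concludes.

**Notation and Preliminaries.** We write $[a;b;c]$ for stacked column vectors, $\|\cdot\|$ for the Euclidean norm, $\mathsf{Tr}$ for the trace and $\mathbf I_n$ for the identity matrix. For symmetric matrices, $M\succeq N$ (respectively $M\succ N$) means that $M-N$ is positive semidefinite (respectively positive definite). Blocks marked $\star$ are determined by symmetry. The indicator of an event is $\mathbf 1\{\cdot\}$, and all sets of states are Borel.

## 2 Problem Formulation

We use the model and symbols of [AANL].

**Definition 2.1 (dt-SNPS-td).** A discrete-time stochastic nonlinear polynomial system with time-invariant delay (dt-SNPS-td) is a recursion

$$\Sigma:\quad x_{k+1}=\mathcal A x_k+\mathcal A_1x_{k-h}+\mathcal G u_k+Ew_k, \tag{2.1}$$

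with the following data:

- an integer delay $h\ge1$ and a state set $X\subseteq\mathbb R^n$;
- matrices $\mathcal A,\mathcal A_1\in\mathbb R^{n\times n}$ and $\mathcal G\in\mathbb R^{n\times m}$ that are polynomial in $(x_k,x_{k-h})$, and a constant matrix $E\in\mathbb R^{n\times n}$;
- independent noise vectors $w_k\sim\mathcal N(\mathbf 0,\mathbf I_n)$;
- a set of admissible inputs

$$U=\{u\in\mathbb R^m\mid b_j^\top u\le1,\ j=1,\dots,J\}. \tag{2.2}$$

The loop is closed by

$$u_k=\mathcal Fx_k+\mathcal F_1x_{k-h}, \tag{2.3}$$

where $\mathcal F,\mathcal F_1\in\mathbb R^{m\times n}$ are also polynomial in $(x_k,x_{k-h})$. The history at time $k$ is $\mathbf x_k=(x_k,x_{k-1},\dots,x_{k-h})$, and $\mathbf x_0$ is given. A generic history is written $\mathbf x=(x,x_1,\dots,x_h)$, where the subscripts count steps into the past.

**Definition 2.2 (Safety Property).** A specification $\Upsilon=(X_a,X_b,\mathcal T)$ consists of an initial set $X_a\subset X$, an unsafe set $X_b\subset X$ disjoint from it, and a finite horizon $\mathcal T$. For a trajectory with $\mathbf x_0\in X_a^{h+1}$, we write $\Sigma\models_{\mathcal T}\Upsilon$ for the event that $x_k\notin X_b$ for all $1\le k\le\mathcal T$.

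> **Problem 2.3.** Given $\Sigma$ and $\Upsilon$, find conditions on a controller (2.3) under which its values on $X^2$ lie in $U$ and the probability of reaching $X_b$ within the horizon, before leaving $X$, has an explicit upper bound.

## 3 Krasovskii Quadratic Control Barrier Certificates

For $P\succ0$ and $P_1\succeq0$, define the nonnegative function

$$\mathcal B(\mathbf x)=x^\top Px+\sum_{i=1}^h x_i^\top P_1x_i,\qquad \mathbf x\in(\mathbb R^n)^{h+1}. \tag{3.1}$$

**Definition 3.1 (K-QCBC).** Let $0<\gamma_a<\gamma_b$ and $\eta\ge0$. We call $\mathcal B$ a K-QCBC with safety controller (2.3) if

$$\mathcal B(\mathbf x)\le\gamma_a\qquad\forall\,\mathbf x\in X_a^{h+1}, \tag{3.2a}$$

$$\mathcal B(\mathbf x)\ge\gamma_b\qquad\forall\,\mathbf x\in X_b\times(X\setminus X_b)^h, \tag{3.2b}$$

and, for every $\mathbf x\in X^{h+1}$, the input $u=\mathcal Fx+\mathcal F_1x_h$ belongs to $U$ and satisfies

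$$\mathbb E\big[\mathcal B(\mathbf x_{k+1})\mid\mathbf x_k=\mathbf x,\ u_k=u\big]-\mathcal B(\mathbf x)\le\eta. \tag{3.2c}$$

This is [AANL, Definition 3.2] with the input made explicit. Allowing $\eta=0$ is harmless, since $\eta$ can always be increased.

The next proposition shows why a K-QCBC solves Problem 2.3. It is not used in the proof of the main theorem. Its proof is the standard stopping argument (Kushner 1967, Xue 2024).

**Proposition 3.2 (Probabilistic Safety).** *Let $\mathcal B$ be a K-QCBC with safety controller (2.3), and let $\mathbf x_0\in X_a^{h+1}$. Set $\tau=\inf\{k\ge0\mid x_k\notin X\setminus X_b\}$. Then*

$$\mathbb P\{\tau\le\mathcal T,\ x_\tau\in X_b\}\le\mu_h:=\frac{\gamma_a+\eta\mathcal T}{\gamma_b}. \tag{3.3}$$

*Moreover, $\mathbb P\{\Sigma\models_{\mathcal T}\Upsilon\}\ge1-\mu_h$ if either (i) the state stays in $X$ almost surely up to time $\mathcal T$, or (ii) $x^\top Px\ge\gamma_b$ for all $x\notin X$.*

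**Proof.** Put $\sigma=\min\{\tau,\mathcal T\}$, so that

$$\mathcal B(\mathbf x_\sigma)=\mathcal B(\mathbf x_0)+\sum_{k=0}^{\mathcal T-1}\mathbf 1\{\tau>k\}\big(\mathcal B(\mathbf x_{k+1})-\mathcal B(\mathbf x_k)\big).$$

Each $\mathcal B(\mathbf x_k)$ is a polynomial in Gaussian variables and hence integrable. The event $\{\tau>k\}$ is determined by $w_0,\dots,w_{k-1}$, and on it $\mathbf x_k\in X^{h+1}$. Conditioning each summand on these variables and using (3.2a) and (3.2c) gives $\mathbb E[\mathcal B(\mathbf x_\sigma)]\le\gamma_a+\eta\mathcal T$. By Markov's inequality, $\mathbb P\{\mathcal B(\mathbf x_\sigma)\ge\gamma_b\}\le\mu_h$.

On the event in (3.3), we have $\mathbf x_\sigma\in X_b\times(X\setminus X_b)^h$, so (3.2b) proves (3.3). Under (i) or (ii), $\mathcal B(\mathbf x_\sigma)\ge\gamma_b$ almost surely on the whole event $\{\tau\le\mathcal T\}$, which contains every violation of $\Upsilon$. $\blacksquare$

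The model in [AANL] stipulates that all states lie in $X$, so case (i) is their Proposition 3.4. We state the assumption separately because it fails for bounded $X$ when $E\ne\mathbf 0$.

### 3.1 K-QCBC Design with Input Constraints

We now state and prove the main theorem. All polynomial matrices are evaluated at $(x,x_h)$.

**Theorem 3.3 (K-QCBC with Input Constraints; [AANL, Theorem 3.6]).** *Let $\Sigma$ be a dt-SNPS-td with initial set $X_a$ and unsafe set $X_b$, and let $0<\gamma_a<\gamma_b$. Assume that $P\succ0$, $P_1\succeq0$, a symmetric matrix $\mathcal S$, polynomial matrices $\mathcal F,\mathcal F_1$ and a number $\alpha>0$ satisfy*

$$x^\top Px+h\,\bar x^\top P_1\bar x\le\gamma_a\qquad\forall\,(x,\bar x)\in X_a^2, \tag{3.4a}$$

$$x^\top Px\ge\gamma_b\qquad\forall\,x\in X_b, \tag{3.4b}$$

$$\begin{bmatrix}P-P_1&\mathbf 0&(\mathcal A+\mathcal G\mathcal F)^\top\\ \star&P_1&(\mathcal A_1+\mathcal G\mathcal F_1)^\top\\ \star&\star&\mathcal S\end{bmatrix}\succeq0\qquad\forall\,(x,x_h)\in X^2, \tag{3.4c}$$

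$$P\preceq\tfrac1\alpha\mathbf I_n, \tag{3.4d}$$

$$\mathcal S\preceq\alpha\mathbf I_n, \tag{3.4e}$$

$$b_j^\top(\mathcal Fx+\mathcal F_1x_h)\le1\qquad\forall\,(x,x_h)\in X^2,\ j=1,\dots,J. \tag{3.4f}$$

*Then (3.1) is a K-QCBC with safety controller (2.3) and $\eta=\mathsf{Tr}(E^\top PE)$.*

**Proof.** Averaging (3.4a) over $\bar x=x_1,\dots,x_h$ gives (3.2a). Since $\mathcal B(\mathbf x)\ge x^\top Px$, condition (3.4b) gives (3.2b). Condition (3.4f) says that $u\in U$.

For (3.2c), fix $\mathbf x\in X^{h+1}$ and set

$$y=(\mathcal A+\mathcal G\mathcal F)x+(\mathcal A_1+\mathcal G\mathcal F_1)x_h,\qquad d=x^\top(P-P_1)x+x_h^\top P_1x_h. \tag{3.5}$$

The next state is $y+Ew_k$. It has mean $y$ and covariance $EE^\top$, so the first term of (3.1) has expected value $y^\top Py+\eta$ after one step. The sum in (3.1) gains $x^\top P_1x$ and loses $x_h^\top P_1x_h$. Therefore

$$\mathbb E\big[\mathcal B(\mathbf x_{k+1})\mid\mathbf x_k=\mathbf x,\ u_k=u\big]-\mathcal B(\mathbf x)=\eta-(d-y^\top Py). \tag{3.6}$$

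Evaluating the quadratic form of (3.4c) at $[x;x_h;-y/\alpha]$ gives

$$0\ \le\ d-\frac2\alpha\|y\|^2+\frac1{\alpha^2}\,y^\top\mathcal Sy\ \overset{(3.4e)}{\le}\ d-\frac1\alpha\|y\|^2\ \overset{(3.4d)}{\le}\ d-y^\top Py. \tag{3.7}$$

Hence the right side of (3.6) is at most $\eta$. $\blacksquare$

**Remark 3.4.** Since $P$ is never inverted, the proof also applies to singular $P\succeq0$. It does not use that the matrices are polynomial, and it uses the law of $w_k$ only through its mean and covariance. The last two extensions are anticipated in [AANL, Remark 2.2].

In (3.7), the matrix $\mathcal S$ is immediately replaced by $\alpha\mathbf I_n$. In fact, both $\mathcal S$ and $\alpha$ can be removed from the design.

**Corollary 3.5 (Normalization).** *Regard $\gamma_a,\gamma_b$ as decision variables. If (3.4) is feasible for some $\alpha>0$, then it is feasible for every $\alpha'>0$ with $\mathcal S=\alpha'\mathbf I_n$, the same controller and the same $\mu_h$.*

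**Proof.** Multiply $P,P_1,\gamma_a,\gamma_b$ by $c=\alpha/\alpha'$. This preserves (3.4a), (3.4b), (3.4f) and $\mu_h$, and gives (3.4d) for $\alpha'$. A congruence by $\operatorname{diag}(\sqrt c\,\mathbf I_n,\sqrt c\,\mathbf I_n,\mathbf I_n/\sqrt c)$ gives (3.4c) for the scaled matrices, with last block $\mathcal S/c\preceq\alpha'\mathbf I_n$. Increasing that block to $\alpha'\mathbf I_n$ preserves positive semidefiniteness. $\blacksquare$

One may thus take $\alpha=1$ and $\mathcal S=\mathbf I_n$. Adjusting $\alpha$, as in [AANL, Algorithm 1], can affect numerical conditioning but not the exact feasibility of (3.4).

### 3.2 K-QCBC Design without Input Constraints

For unconstrained inputs, [AANL] states a condition in transformed variables. The same evaluation applies with a different vector.

**Proposition 3.6 (K-QCBC without Input Constraints; [AANL, Proposition 3.10]).** *Let $\Sigma$ be a dt-SNPS-td with $U=\mathbb R^m$. Assume that $P\succ0$, $\tilde P_1\succeq0$ and polynomial matrices $\mathcal Z,\mathcal Z_1$ satisfy*

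$$\begin{bmatrix}P^{-1}-\tilde P_1&\mathbf 0&(\mathcal AP^{-1}+\mathcal G\mathcal Z)^\top\\ \star&\tilde P_1&(\mathcal A_1P^{-1}+\mathcal G\mathcal Z_1)^\top\\ \star&\star&P^{-1}\end{bmatrix}\succeq0\qquad\forall\,(x,x_h)\in X^2. \tag{3.8}$$

*Then (3.2c) holds with $P_1=P\tilde P_1P$, $\mathcal F=\mathcal ZP$, $\mathcal F_1=\mathcal Z_1P$ and $\eta=\mathsf{Tr}(E^\top PE)$.*

**Proof.** Define $y$ and $d$ by (3.5). The identity (3.6) still holds, as its derivation did not use (3.4). Evaluating (3.8) at $[Px;Px_h;-Py]$ gives $0\le d-2y^\top Py+y^\top Py=d-y^\top Py$. $\blacksquare$

### 3.3 Discussion

The proof in [AANL] is also elementary, so the gain lies in the steps that are no longer needed. Both proofs cancel the delayed terms and compute the noise constant. The original then takes four further steps:

1. It expands $y^\top Py-d$ and collects the coefficients into three matrices $\Lambda_{11},\Lambda_{12},\Lambda_{22}$.
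2. It invokes the Schur complement lemma to reach a $3n\times3n$ matrix with last block $P^{-1}$.
3. It splits that matrix into the one in (3.4c) and a remainder containing $P^{-1}-\mathcal S$.
4. It inverts the inequality (3.4d) to show that the remainder is positive semidefinite.

These steps establish a matrix inequality in all directions, whereas (3.2c) needs only the direction $[x;x_h]$ at which the matrices are evaluated. The chain (3.7) treats that direction alone. It uses each of (3.4c), (3.4e) and (3.4d) once, each time through the definition of $\succeq$.

## 4 Case Study

Consider the scalar system

$$x_{k+1}=(1.2+0.1x_{k-3})x_k+0.5x_{k-3}+u_k+0.1w_k,$$

with $X=[-5,5]$, $X_a=[-0.5,0.5]$, $X_b=\{x\mid4\le|x|\le5\}$, $U=[-6,6]$ and $\mathcal T=40$. Choose

$$P=\mathcal S=\alpha=1,\qquad P_1=\tfrac12,\qquad\mathcal F=-0.7-0.1x_h,\qquad\mathcal F_1=0.$$

On $X^2$ we have $|u|\le1.2\cdot5=6$. The quadratic form of (3.4c) at $[v_1;v_2;v_3]$ is $\tfrac12(v_1+v_3)^2+\tfrac12(v_2+v_3)^2\ge0$. Hence (3.4) holds with $\gamma_a=0.625$ and $\gamma_b=16$, and $\eta=0.01$.

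Here $y=(x+x_h)/2$ and $d-y^2=(x-x_h)^2/4$, so every inequality in (3.7) is an equality when $x=x_h$. Since $x^2>16$ outside $X$, case (ii) of Proposition 3.2 gives

$$\mathbb P\{\Sigma\models_{\mathcal T}\Upsilon\}\ge1-\frac{0.625+0.4}{16}>0.93.$$

## 5 Conclusion

The input-constrained K-QCBC theorem of [AANL] follows from one expectation identity and one evaluation of its matrix hypothesis. The same evaluation covers unconstrained inputs, and a rescaling removes the slack matrix and tuning parameter when the barrier levels are free. The sum-of-squares implementations and higher-degree certificates in [AANL] are separate results and are not treated here.
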